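# Sharp thresholds for $\ell_1$ Jacobian models with random interpolation points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random interpolation points $\ell_1$ minimization needs to recover a Jacobian with $n$ columns, $n^\alpha$ rows and a fixed number $s\ge2$ of nonzero entries per row. For Gaussian and for Bernoulli directions, the worst-case probability of recovery jumps from 0 to 1 at $C\log n$ points, and we give $C$ explicitly. The constant depends on the distribution: for a tridiagonal Jacobian it is $9.60$ with Bernoulli directions and $11.53$ with Gaussian ones. The case $\alpha=s$ gives, for every $s\ge 2$, the sharp thresholds for recovering all $s$-sparse vectors with a Bernoulli matrix and for $s$-neighborliness of random 0/1 polytopes.

## 1. Introduction

Consider the least squares problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,$$
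where only values of $F$ are available and each row of the Jacobian $J(x)$ has at most $s$ nonzero entries, in unknown positions. Feng, Wang and Fan [11] evaluate $F$ along $p$ random directions, recover the rows by $\ell_1$ minimization, and use the resulting model in a Levenberg–Marquardt method. They propose three distributions for the directions and report similar numerical behavior for all three. Their analysis uses the restricted isometry property (RIP), which gives the same order $p=O(s\log(n/s))$ in each case [3]. Related models for a scalar objective were studied by Bandeira et al. [2] and Cai et al. [7].

Do the three distributions need the same number of points? Two features of [11] put this question outside the usual theory of phase transitions. One matrix must recover $m$ prescribed vectors, which lies between recovering one vector and recovering all of them. Moreover, in the four examples displayed there, $s\le5$ stays fixed as $n$ grows, so $n$ is exponential in the number of points needed.

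For Gaussian matrices with $n\gg p$ subexponential in $p$, Donoho and Tanner [9] found the thresholds $2s\log(n/p)$ for one vector and $2es\log(n/p)$ for all vectors. Candès and Recht [8] showed that about $2s\log n$ Bernoulli measurements suffice for one vector. Bayati et al. [4] proved universality of the one-vector transition for a broad class of distributions when $s,p,n$ are proportional.

The closest results for fixed $s$ concern random 0/1 polytopes. Dyer et al. [10] found their volume threshold. Kaibel and Remshagen [15] and Kaibel [14] found the threshold at which a typical set of $s$ vertices stops spanning a face. For the property that *every* such set spans a face, Bondarenko and Brodskiy [6] and Gillmann [13] gave sufficient conditions. Babecki et al. [1] found the sharp threshold for $s=2$. We know of no earlier sharp result for $s\ge3$.

In this paper we show that, for $m=n^{\alpha+o(1)}$ with $0\le\alpha\le s$, the Gaussian and Bernoulli thresholds are $p=C(s,\alpha)\log n$, where
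$$C(s,\alpha)=\inf_{\lambda>0}\frac{\alpha+\lambda}{-\log\mathbb E\,e^{-\lambda I(\bar X)}}.\tag{1.1}$$
Here $I$ is the Cramér transform of one entry, and $\bar X$ is the mean of $s$ independent entries. For the third distribution in [11] we prove only that this many points are necessary. That is enough to show that Bernoulli directions have the strictly smallest threshold for all four examples.

Section 2 introduces the models and the constant (1.1). Section 3 proves recovery, and first-order accuracy of the models, above the threshold. Section 4 proves failure below it and derives the result on polytopes. Section 5 compares the distributions numerically.

*Notations.* Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. The columns of $A$ are $a_1,\dots,a_n$. Restrictions to an index set $S$ are written $A_S$ and $v_S$. "With high probability" means with probability tending to 1 as $n\to\infty$.

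## 2. Jacobian models and the threshold constant

Let $A\in\mathbb R^{p\times n}$ have independent entries distributed as $X$. Up to scaling, the choices in [11] are:

- **Gaussian:** $X\sim\mathcal N(0,1)$.
- **Bernoulli:** $X=\pm1$, each with probability $1/2$.
- **Ternary:** $X=\pm1$, each with probability $1/6$, and $X=0$ otherwise.

The rows $v^1,\dots,v^p$ of $A$ are the interpolation directions. Given $x$ and $\sigma>0$, row $i$ of the model $\widehat J$ is a solution of
$$\min_g\|g\|_1\quad\text{s.t.}\quad\|Ag-y^{(i)}\|\le\xi,\qquad y^{(i)}_l=\frac{F^{(i)}(x+\sigma v^l)-F^{(i)}(x)}{\sigma}.\tag{2.1}$$
For affine $F$ and $\xi=0$, this leads to the following notion.

**Definition 2.1.** The matrix $A$ *recovers* $J$ if every row $g$ of $J$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ag$. A set $S$ is *good* if the cone
$$\mathcal K_S=\{v:\|v_{S^c}\|_1\le\|v_S\|_1\}$$
meets $\ker A$ only at $0$.

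If $g$ is supported in $S$ and $\|g+v\|_1\le\|g\|_1$, then $v\in\mathcal K_S$. Hence every vector supported in a good set is recovered.

**Assumption 2.2.** The integer $s\ge2$ and the numbers $\alpha\in[0,s]$ and $c>0$ are fixed. As $n\to\infty$,
$$m=n^{\alpha+o(1)},\qquad p=(c+o(1))\log n.$$

Define
$$\Lambda(w)=\log\mathbb Ee^{wX},\qquad I_\tau(x)=\sup_w\{wx-\tau\Lambda(w)\}\quad(0\le\tau\le1),\qquad I=I_1.$$
Since $\Lambda\ge0$, the function $I_\tau$ is nonincreasing in $\tau$. For $\tau>0$ it equals $\tau I(x/\tau)$. On vectors, $\Lambda$ and $I$ denote sums over the coordinates.

In the Gaussian case $I(x)=x^2/2$. In the Bernoulli case $I=\infty$ outside $[-1,1]$, and on that interval
$$I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.\tag{2.2}$$

Let $X_1,X_2,\dots$ be independent copies of $X$, and put
$$\bar X=\frac{X_1+\dots+X_s}{s},\qquad h(\lambda)=-\log\mathbb Ee^{-\lambda I(\bar X)}.$$
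The function $h$ is increasing and concave, with $h(0)=0$. The derivative of $(\alpha+\lambda)/h(\lambda)$ has the sign of
$$h(\lambda)-(\alpha+\lambda)h'(\lambda),\tag{2.3}$$
which increases with $\lambda$. Thus $C(s,0)=1/h'(0)$. If $\alpha>0$ and (2.3) has a zero $\lambda_*$, then
$$h'(\lambda_*)=\frac1{C(s,\alpha)},\qquad h(\lambda_*)-\lambda_*h'(\lambda_*)=\frac{\alpha}{C(s,\alpha)}.\tag{2.4}$$

Such a zero exists in all three cases. For ternary entries, $h$ is bounded because $\mathbb P(\bar X=0)>0$, so $\lambda h'(\lambda)\to0$. For Bernoulli entries, see Lemma 3.5. For Gaussian entries, $h(\lambda)=\frac12\log(1+\lambda/s)$, which gives
$$C(s,\alpha)=2su,\qquad \lambda_*=s(u-1),\qquad\text{where }u\ge1\text{ and }u\log u-u+1=\alpha/s.\tag{2.5}$$
At $\alpha=0$ and $\alpha=s$ these are the constants $2s$ and $2es$ of [9].

## 3. Accurate Jacobian models above the threshold

We first bound the probability that one set is not good. The bound is modeled on Gallager's random coding bound [12]. We need it beyond his range $\lambda\le1$, so we treat the large entries of a null vector separately.

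Let
$$Z_k=\{z=(u,b)\in\mathbb R^s\times\mathbb R^k:\|u\|_1=1,\ \|b\|_1\le1\},\qquad\tau(z)=1-\|b\|_1.$$
With $\mathbf X=(X_1,\dots,X_{s+k})$, define
$$\Psi(\lambda)=\max_{0\le k\le\lambda}\ \sup_{z\in Z_k}\mathbb E\exp\big(-\lambda I_{\tau(z)}(\langle z,\mathbf X\rangle)\big).$$

**Lemma 3.1.** For all $\lambda,\varepsilon>0$ there is a constant $K$, independent of $n$ and $p$, such that every set $S$ of size $s$ satisfies
$$\mathbb P(S\text{ is not good})\le Kn^\lambda(\Psi(\lambda)+\varepsilon)^p.$$

*Proof.* For $R>0$, $\delta\ge0$ and $z\in Z_k$, put
$$\ell_z(x)=\max_{|w|\le R}\{w\langle z,x\rangle-\tau(z)\Lambda(w)\}-\delta\big(R\|x\|_\infty+\Lambda(R)\big).$$
When $\delta=0$, the functions $z\mapsto\mathbb Ee^{-\lambda\ell_z(\mathbf X)}$ are continuous on the compact set $Z_k$. As $R\to\infty$ they decrease to a limit that is at most $\Psi(\lambda)$. By compactness, for some $R$ they are below $\Psi(\lambda)+\varepsilon/2$ everywhere. The maximum in $\ell_z$ is nonnegative, so by dominated convergence we can then fix $\delta>0$ with
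$$\mathbb Ee^{-\lambda\ell_z(\mathbf X)}\le\Psi(\lambda)+\varepsilon\qquad(k\le\lambda,\ z\in Z_k).\tag{3.1}$$
Fix a finite $\delta$-net of each $Z_k$ in the $\ell_1$ norm.

Suppose that $Av=0$, $\|v_S\|_1=1$ and $\|v_{S^c}\|_1\le1$. Set
$$T=\{j\notin S:|v_j|>1/\lambda\},\qquad k=|T|,\qquad U=S\cup T,\qquad z=(v_S,v_T).$$
Then $z\in Z_k$ and $0\le\lambda\tau(z)\le\lambda-k$. For $w\in\mathbb R^p$ let
$$\Gamma(w)=\sum_{j\notin U}\big(|\langle w,a_j\rangle|-\Lambda(w)-\log n\big)_+.$$
The entries of $v$ outside $U$ have absolute value at most $1/\lambda$ and total mass at most $\tau(z)$. Therefore
$$\langle w,A_Uz\rangle=-\sum_{j\notin U}v_j\langle w,a_j\rangle\le\tau(z)\big(\Lambda(w)+\log n\big)+\Gamma(w)/\lambda.$$
Take a net point $z'$ within $\delta$ of $z$. Choose $w\in[-R,R]^p$, as a function of $A_U$ and $z'$ alone, to maximize $\langle w,A_Uz'\rangle-\tau(z')\Lambda(w)$. We obtain
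$$\Gamma(w)\ge\lambda\sum_{l=1}^p\ell_{z'}(v^l_U)-(\lambda-k)\log n.\tag{3.2}$$

Now fix $T$ and $z'$. The columns outside $U$ are independent of $w$, so
$$\mathbb E\big[e^{\Gamma(w)}\mid A_U\big]\le(1+2/n)^n\le e^2.$$
By Markov's inequality and (3.1), the event (3.2) has probability at most $e^2n^{\lambda-k}(\Psi(\lambda)+\varepsilon)^p$. Summing over $k$, the at most $n^k$ sets $T$, and the net points proves the lemma. ∎

For Gaussian entries, $I_\tau\ge I$ and $\langle z,\mathbf X\rangle$ has variance at least $1/s$. Hence
$$\Psi(\lambda)=(1+\lambda/s)^{-1/2}=e^{-h(\lambda)}.\tag{3.3}$$
The optimality of equal weights is an instance of Proschan's peakedness theorem for log-concave laws [16]. For Bernoulli entries it can fail when $\lambda$ is large. The next four lemmas show that it holds in the range that determines (1.1).

In these lemmas $X$ is Bernoulli, and
$$\phi(x)=e^{-\lambda I(x)},\qquad\eta=\eta(\lambda)=\frac12+\min\Big\{\frac1{4\lambda},\frac1{25}\Big\},\qquad\vartheta=e^{-\eta}.$$
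Note that $\vartheta\ge e^{-0.54}>2^{-5/6}>1/2$.

**Lemma 3.2.** On $(-1,1)$ we have $\phi''\le2\lambda(\vartheta-\phi)$.

*Proof.* By symmetry, let $x=\tanh z$ with $z\ge0$. Put $H=\cosh z$, $y=\lambda I(x)$ and $a=y-\eta$. Since $\phi''=\lambda(\lambda z^2-H^2)\phi$, we must show that
$$\lambda z^2-H^2\le2(e^a-1).$$
We have $\frac d{dz}I(\tanh z)=z/H^2$. Since $\tanh(z/2)\le z/2$, we also have
$$\frac d{dz}\frac{z^2}{2H}=\frac z{H^2}\Big(\cosh z-\frac z2\sinh z\Big)\le\frac z{H^2}.$$
It follows that
$$\frac{z^2}{2H}\le I(x)\le\frac{z^2}2\le H-1.$$
So it suffices to prove $2Hy-H^2\le2(e^a-1)$.

If $y\ge1$, then $2Hy-H^2\le y^2\le2(e^{y-0.54}-1)$. The last inequality holds at $y=1$ and extends to $y\ge1$ by comparing derivatives.

If $y\le1$, put $\varepsilon=\eta-\frac12$. Then $H\ge1+y/\lambda\ge1+4\varepsilon y$. As $2Hy-H^2$ decreases for $H\ge1$,
$$2Hy-H^2\le2a+8\varepsilon(a+\varepsilon)^2-16\varepsilon^2y^2.$$
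When $y\le\frac12$, we have $|a+\varepsilon|\le|a|$. When $y>\frac12$, we use $(a+\varepsilon)^2\le2a^2+2\varepsilon^2$ and $\varepsilon\le y^2$. In both cases the right side is at most
$$2a+16\varepsilon a^2\le2a+\tfrac23a^2\le2(e^a-1),$$
where the last step uses $a\ge-1$. ∎

**Lemma 3.3.** For every $t\in[0,1]$ there is $q\in[0,1]$ such that, for all $x\in[0,1]$,
$$\tfrac12\phi(x+t)+\tfrac12\phi(x-t)\le(1-q)\phi(x)+q\vartheta\qquad\text{if }x+t\le1,\tag{3.4}$$
and
$$\tfrac12e^{-\lambda I_{1-t}(x-t)}\le(1-q)\phi(x)+q\vartheta.\tag{3.5}$$

*Proof.* Let $\omega=\sqrt{2\lambda}$ and $q=1-\cos(\min\{\omega t,\pi/2\})$.

For (3.4), we may assume $x+t<1$ by continuity. Put $f(r)=\frac12\phi(x+r)+\frac12\phi(x-r)-\vartheta$. Then $f'(0)=0$, and $f''+\omega^2f\le0$ by Lemma 3.2. If $\omega t\le\pi/2$, then
$$f(t)=f(0)\cos\omega t+\frac1\omega\int_0^t\sin(\omega(t-r))\,(f''+\omega^2f)(r)\,dr\le f(0)\cos\omega t,$$
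which is (3.4). If $\omega t>\pi/2$, shrink $[x-t,x+t]$ to length $\pi/\omega$ without increasing the absolute value of either endpoint. This does not decrease the values of $\phi$ at the endpoints, so the previous case bounds their mean by $\vartheta$.

Inequality (3.5) is clear if $q\in\{0,1\}$ or if $\iota:=I_{1-t}(x-t)$ is infinite. Otherwise $x=(1-t)x'+t$ with $|x'|\le1$ and $\iota=(1-t)I(x')$. By (2.2), $\sqrt I$ is the $\ell_2$ norm of a sequence of nonnegative convex functions, so it is convex. Hence $\sqrt{I(x)}\le\sqrt\iota+t\sqrt{\log2}$, and the Cauchy–Schwarz inequality gives
$$I(x)\le\frac{\iota}{1-q}+\frac{t^2\log2}q.$$
Moreover,
$$\lambda t^2=\tfrac12\arccos^2(1-q)=\sum_{j\ge1}\frac{(2q)^j}{j^2\binom{2j}j}=q+\frac{q^2}6+\cdots.$$
The coefficients of this series decrease, so $(1-q)\lambda t^2/q\le1-5q/6$. Consequently
$$\tfrac12e^{-\lambda\iota}\le\phi(x)^{1-q}\,2^{-5q/6}\le\phi(x)^{1-q}\vartheta^q\le(1-q)\phi(x)+q\vartheta.\qquad∎$$

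**Lemma 3.4.** We have $\Psi(\lambda)\le\max\{e^{-h(\lambda)},\vartheta\}$.

*Proof.* Let $z=(u,b)\in Z_k$. By symmetry we may assume $u\ge0$. Put $W=\sum_{i\le s}u_iX_i$ and $G(u)=\mathbb E\phi(W)$.

We first remove $b$. Condition on $X_{s+1},\dots,X_{s+k}$, and let $t=|\sum_jb_jX_{s+j}|$. Since $t\le\|b\|_1$, we have $I_{\tau(z)}\ge I_{1-t}\ge I$. The conditional expectation in the definition of $\Psi$ is therefore at most
$$\mathbb E\Big[\tfrac12e^{-\lambda I_{1-t}(|W|+t)}+\tfrac12e^{-\lambda I_{1-t}(|W|-t)}\Big].$$
If $|W|+t\le1$, apply (3.4). Otherwise the first term vanishes, and we apply (3.5). The expectation is thus at most $\max\{G(u),\vartheta\}$.

It remains to maximize the continuous function $G$ on the simplex. Suppose its maximum exceeds $\vartheta$, and choose a maximizer $u$ of least Euclidean norm. Suppose that two of its entries differ, say $u_1>u_2$. With $\psi(t)=\mathbb E\phi(t+\sum_{i=3}^su_iX_i)$, we have
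$$G(u)=\tfrac12\psi(u_1+u_2)+\tfrac12\psi(u_1-u_2).$$
By (3.4), $\psi(t)\le\max\{\psi(0),\vartheta\}$ for $0\le t\le u_1+u_2$. Since $G(u)>\vartheta$, this forces $\psi(0)>\vartheta$, and then $\psi(u_1-u_2)\le\psi(0)$. Replacing $u_1$ and $u_2$ by their mean therefore gives a maximizer of smaller norm, a contradiction. Hence $u=(1/s,\dots,1/s)$ and $G(u)=e^{-h(\lambda)}$. ∎

For $\alpha=s$ and large $s$, the value of $h$ at the minimizer of (1.1) is close to $1/2$. This is why $\eta$ contains the correction $1/(4\lambda)$, and why the next estimate must be accurate to order $1/s$.

**Lemma 3.5.** For every $s\ge2$ there is $\lambda_s>0$ with
$$(s+\lambda_s)h'(\lambda_s)\le h(\lambda_s)\le\eta(\lambda_s).$$

*Proof.* Let $\nu$ be the law that gives the point $x=2j/s-1$ the mass
$$\nu(x)=e^{h(\lambda)}2^{-s}\binom sj\phi(x),\qquad 0\le j\le s.$$
Then $h'(\lambda)=\mathbb E_\nu I$. For $s\le11$, evaluating these finite sums gives the following values, rounded to three decimals.

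| $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\lambda_s$ | 2.4 | 4.5 | 6.5 | 8.3 | 10 | 11.7 | 13.5 | 15.2 | 16.9 | 18.7 |
| $(s+\lambda_s)h'$ | .486 | .514 | .514 | .515 | .514 | .512 | .511 | .510 | .509 | .508 |
| $h$ | .520 | .524 | .528 | .524 | .519 | .515 | .515 | .513 | .511 | .512 |
| $\eta$ | .540 | .540 | .538 | .530 | .525 | .521 | .519 | .516 | .515 | .513 |

Now let $s\ge12$ and $0\le\lambda\le2s$. Put $M=s+\lambda-1$, so that $11\le M\le3s-1$, and define
$$f(x)=\exp\Big(-\frac{Mx^2}2-\frac{(M-2)x^4}{12}\Big),\qquad P(x)=\frac{x^2}2+\frac{x^4}{12}+\frac{x^6}9.$$
Since $\log2-\frac7{12}<\frac19$, (2.2) gives $I\le P$ on $[-1,1]$.

*Comparison on the lattice.* We claim that $\nu/f$ is nonincreasing in $|x|$ on $L=1+\frac2s\mathbb Z$. Between adjacent points $x\pm1/s$ of the support, with $x>0$, the logarithm of the binomial weight falls by
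$$2\operatorname{artanh}\frac{sx}{s+1}\ge\frac{2x}s\Big(s-1+\frac{s-3}{3s^2}\Big)+\frac{2(s-3)x^3}{3s}.$$
The right side is the increment of $(s-1)x^2/2+(s-3)x^4/12$ between those points. Also, $I-x^2/2-x^4/12$ increases with $|x|$. This proves the claim. Chebyshev's association inequality now gives
$$h'(\lambda)\le\sum_LPf\Big/\sum_Lf.$$

*Passage to integrals.* For $g=f$ or $g=Pf$, and real $x$,
$$|g(x\pm i)|\le(1+x^2)^3e^{-x^2+(5M+2)/12}.$$
Shifting the contour shows that $|\int g(x)e^{-i\zeta x}dx|\le12e^{5s/4-|\zeta|}$. By Poisson summation, with frequencies $\zeta\in\pi s\mathbb Z$,
$$\Big|\frac2s\sum_Lg-\int g\Big|\le25e^{-1.89s}.$$
Jensen's inequality gives $\int f\ge\sqrt{2\pi/M}\,e^{-1/(4M)}\ge s^{-1/2}$. Put $\bar P=\int Pf/\int f$, which is less than 1 by the next step. Then
$$h'(\lambda)\le\bar P+75\sqrt s\,e^{-1.89s}\le\bar P+\frac1{324s^3}\le\bar P+\frac1{12M(M+1)(M+2)}.$$

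*Moments.* Let $\mu_j$ be the moments of the density proportional to $f$. Integration by parts gives
$$M\mu_{j+2}+\tfrac{M-2}3\mu_{j+4}=(j+1)\mu_j.$$
Hence $\mu_4\le3\mu_2/M$ and $\mu_6\le5\mu_4/M$. Substituting these back gives $\mu_2\ge1/(M+1)$ and $\mu_4\ge3\mu_2/(M+2)$. Thus
$$M\bar P\le\frac12-\frac{M-32/3}{12}\,\mu_4\le\frac12-\frac{M-32/3}{4(M+1)(M+2)},$$
and so
$$h'(\lambda)\le\frac1{2M}-\frac{M-11}{4M(M+1)(M+2)}.\tag{3.6}$$

*Choice of $\lambda_s$.* Let $Z$ be standard normal. Using $0\le\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, we find
$$e^{-h(2s)}\le\mathbb Ee^{-s\bar X^2}=\mathbb E\cos^s\big(\sqrt{2/s}\,Z\big)\le3^{-1/2}+2e^{-\pi^2s/16}<e^{-0.54}.$$
So $h(\lambda_s)=\eta(\lambda_s)$ for some $\lambda_s\le2s$. Take $M=s+\lambda_s-1$. Integrating (3.6) gives
$$\frac12<h(\lambda_s)\le\frac12\log\frac M{s-1},$$
and hence $M>11e>29$. Applying (3.6) again,
$$(s+\lambda_s)h'(\lambda_s)\le\frac12+\frac{M+15}{4M(M+2)}\le\frac12+\frac3{8(M+1)}\le\eta(\lambda_s).$$
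The last inequality uses $\lambda_s\le\frac23(M+1)$. ∎

**Theorem 3.6.** Suppose that Assumption 2.2 holds, the entries are Gaussian or Bernoulli, and $c>C(s,\alpha)$. There is $\delta>0$ such that, for large $n$, any $m$ prescribed sets of size $s$ are all good with probability at least $1-n^{-\delta}$. In particular, $A$ recovers any given $m\times n$ matrix with $s$-sparse rows with at least this probability.

*Proof.* Choose $\lambda>0$ with $\alpha+\lambda<c\,h(\lambda)$. In the Bernoulli case, Lemma 3.5 shows that (2.3) is nonnegative for $\lambda\ge\lambda_s$, so we may take $\lambda\le\lambda_s$. Then $h(\lambda)\le\eta(\lambda)$ by monotonicity, and Lemma 3.4 gives $\Psi(\lambda)\le e^{-h(\lambda)}$. In the Gaussian case this is (3.3).

By Lemma 3.1, the probability that some set is not good is at most $Kmn^\lambda(e^{-h(\lambda)}+\varepsilon)^p$. For small $\varepsilon$ and large $n$, this is bounded by a negative power of $n$. ∎

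**Corollary 3.7.** In Theorem 3.6, take Bernoulli entries and $n$ large. Suppose that the gradients $\nabla F^{(i)}$ are $s$-sparse and $\kappa_{\rm lg}$-Lipschitz, and set $\xi=\frac12\sqrt p\,n\kappa_{\rm lg}\sigma$. There is a constant $\kappa$, independent of $x$ and $\sigma$, such that
$$\mathbb P\big(\|\widehat J-J(x)\|\le\kappa\sigma\big)\ge1-n^{-\delta}.$$

*Proof.* There are finitely many pairs $(A,S)$. By compactness, there is a constant $K'$ such that $\|v\|\le K'\|Av\|$ on $\mathcal K_S$ whenever $S$ is good for $A$.

By Taylor's formula, $\nabla F^{(i)}(x)$ is feasible in (2.1). The error $v$ in row $i$ therefore satisfies $\|Av\|\le2\xi$ and lies in $\mathcal K_S$, for any fixed $s$-set $S$ containing the support of that gradient. If all these sets are good, then $\|\widehat J-J(x)\|\le2\sqrt mK'\xi$. ∎

In the algorithm of [11], $A$ is drawn afresh at every iteration and $\sigma_k\le\gamma_2/\theta_k$. Corollary 3.7 thus supplies the probabilistic first-order accuracy on which its convergence analysis rests, without the RIP.

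## 4. Failure below the threshold

A lower bound needs the rows to be sufficiently different from each other.

**Assumption 4.1.** Each row of $J=J_n\in\mathbb R^{m\times n}$ has exactly $s$ nonzero entries. For $1\le j\le s$, any $j$ column indices lie together in the supports of at most $m^{1-j/s}n^{o(1)}$ rows.

The second condition holds if each column has a bounded number of nonzero entries. It also holds if the supports are all the $s$-subsets of a set of $n^{\alpha/s+o(1)}$ indices. Such matrices therefore exist for every $\alpha\in[0,s]$.

Let $S_i$ be the support of row $i$, and define
$$y_i=\frac1s\sum_{j\in S_i}\operatorname{sign}(J_{ij})\,a_j.$$
We show that some $y_i$ lies in the convex hull of the remaining columns. The first lemma follows the half-space method of Dyer et al. [10].

**Lemma 4.2.** Let Assumption 2.2 hold and fix $\varepsilon>0$. Let $y\in\mathbb R^p$ have coordinates in the support of $\bar X$, with $I(y)\le\log n-\varepsilon p$. For large $n$, uniformly in $y$, the convex hull of $n-s$ independent columns misses $y$ with probability at most $\exp(-e^{\varepsilon p/3})$.

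*Proof.* Let $Q_l$ be the exponential tilt of the law of $X$ with mean $y_l$. If $y_l$ is an endpoint of the support, take the point mass there. Put $Q=\bigotimes_lQ_l$.

Under $Q$, the log-likelihood ratio $\log(dQ/d\mathbb P)$ has mean $I(y)$ and variance $O(p)$. In the discrete cases this is because only finitely many laws $Q_l$ occur. In the Gaussian case the variance is $2I(y)$.

There is also a constant $K\ge3$ such that the fourth central moment of each $Q_l$ is at most $K$ times its squared variance. By independence, the same holds under $Q$ for $Y=\langle w,a-y\rangle$, for every $w$. If $Y$ is not almost surely zero, Hölder's inequality gives
$$\frac{(\mathbb E_QY^2)^{1/2}}{\sqrt K}\le\mathbb E_Q|Y|=2\,\mathbb E_QY_+\le2\big(\mathbb E_QY^2\cdot Q(Y>0)\big)^{1/2}.$$
In all cases, $Q(Y\ge0)\ge1/(4K)$. Chebyshev's inequality and a change of measure then yield, for large $n$,
$$\mathbb P(Y\ge0)\ge\frac{e^{-I(y)-\varepsilon p/2}}{8K}\ge q:=\frac{e^{\varepsilon p/2}}{8Kn}.$$

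If the convex hull misses $y$, then the columns all miss one of these half-spaces. By the Vapnik–Chervonenkis bound in [5], if $qN\ge8$, then $N$ independent points in $\mathbb R^p$ miss some half-space of probability at least $q$ with probability at most $2(2N+1)^{p+1}2^{-qN/2}$. Taking $N=n-s$ proves the lemma. ∎

**Lemma 4.3.** Let Assumptions 2.2 and 4.1 hold, and let $1/C(s,\alpha)<r<1/c$. With high probability, $I(y_i)\le rp$ for some $i$.

*Proof.* Write $C=C(s,\alpha)$. If $\alpha=0$, apply the law of large numbers to one row.

Suppose that $\alpha>0$. Let $\pi$ be the law with density $\exp(h(\lambda_*)-\lambda_*I(\bar X))$ relative to the law of $(X_1,\dots,X_s)$. Let $D_j$ be the relative entropy of a $j$-dimensional marginal of $\pi$ with respect to the product law. By (2.4),
$$\mathbb E_\pi I(\bar X)=1/C,\qquad D_s=\alpha/C.$$
The chain rule, convexity and exchangeability show that $D_j-D_{j-1}$ is nondecreasing. Hence $D_j\le jD_s/s<\alpha rj/s$.

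Let $L_i$ be the density of $\pi^{\otimes p}$ evaluated at the columns $\operatorname{sign}(J_{ij})a_j$, $j\in S_i$. For $T\subseteq S_i$, let $L_{i,T}=\mathbb E[L_i\mid A_T]$ be the marginal density. Let $E_i$ be the event that
$$I(y_i)\le rp\quad\text{and}\quad L_{i,T}\le e^{\alpha rp|T|/s}\ \text{ for all nonempty }T\subseteq S_i.$$
Put $Y_i=L_i\mathbf 1_{E_i}$. The law of large numbers under $\pi$ gives $\mathbb EY_i\to1$, uniformly in $i$.

If $S_i$ and $S_{i'}$ are disjoint, then $Y_i$ and $Y_{i'}$ are independent. Otherwise they are conditionally independent given $A_T$, where $T=S_i\cap S_{i'}$. The definition of $E_i$ gives $\mathbb E[Y_i\mid A_T]\le e^{\alpha rp|T|/s}$, and so $\mathbb EY_iY_{i'}\le e^{\alpha rp|T|/s}$. By Assumption 4.1,
$$\operatorname{Var}\Big(\frac1m\sum_iY_i\Big)\le\sum_{j=1}^s\binom sj\,n^{-\alpha(1-rc)j/s+o(1)}\longrightarrow0.$$
Thus some $E_i$ occurs with high probability. ∎

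**Theorem 4.4.** Suppose that Assumptions 2.2 and 4.1 hold, the entries follow any of the three distributions, and $c<C(s,\alpha)$. With high probability, $y_i\in\operatorname{conv}\{a_j:j\notin S_i\}$ for some $i$, and $A$ does not recover $J$.

*Proof.* Choose $r$ as in Lemma 4.3 and put $\varepsilon=(1/c-r)/2$. For each $i$, condition on $A_{S_i}$ and apply Lemma 4.2. Since $m\exp(-e^{\varepsilon p/3})\to0$, with high probability every $y_i$ with $I(y_i)\le rp$ lies in the convex hull of the other columns. Lemma 4.3 provides such an $i$.

Let $g$ be that row. Write $y_i=Ab$, where $b$ is a probability vector supported outside $S_i$. Then $v=b-\operatorname{sign}(g)/s$ is a nonzero vector in $\ker A$, and $\|g+tv\|_1=\|g\|_1$ for small $t>0$. Hence $g$ is not the unique minimizer. ∎

This theorem concerns the models. It does not assert that the Levenberg–Marquardt iteration must diverge below the threshold.

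Recall that a polytope is *$s$-neighborly* if any $s$ of its vertices form the vertex set of a face.

**Corollary 4.5.** Fix $s\ge2$. Let $C(s,s)$ be the Bernoulli constant, and put
$$\rho_s=\frac1{C(s,s)\log2}.$$
Let $n=2^{(\rho+o(1))p}$ with $\rho>0$. Each of the following events has probability tending to 1 if $\rho<\rho_s$, and to 0 if $\rho>\rho_s$.

1. A $p\times n$ Bernoulli matrix recovers every $s$-sparse vector.
2. The convex hull of $n$ independent uniform points of $\{0,1\}^p$ is $s$-neighborly.

*Proof.* Identify the points with the columns of $A$ by an affine map, and note that $c=1/(\rho\log2)$.

If $\rho<\rho_s$, Theorem 3.6 shows that all $s$-sets are good with high probability. This gives the first event. It also implies that the affine hull of any $s$ columns misses the convex hull of the others, since a common point would give a nonzero null vector in $\mathcal K_S$. By separation, these $s$ columns are the vertices of a face.

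If $\rho>\rho_s$, apply Theorem 4.4 to the matrix whose rows are the indicator vectors of all $s$-sets. This rules out the first event.

For the second, $I(x)\le x^2\log2$ on $[-1,1]$ gives $h(\lambda)\le\lambda(\log2)/s$. Evaluating at $\lambda_*$ shows that $\rho_s<1/2$. Neighborliness is inherited by subsets of the vertices, so we may discard points and assume $\rho_s<\rho<1/2$. The points are then distinct with high probability. By Theorem 4.4, the barycenter of some $s$ of them lies in the convex hull of the others, so these $s$ points are not the vertex set of a face. ∎

## 5. Numerical values of the thresholds

The table gives (1.1), rounded to two decimals. These values come from the formula, not from simulations. The ternary column is a lower bound for the threshold; all other columns are the thresholds themselves.

| $s$ | Bernoulli, $\alpha=1$ | Gaussian, $\alpha=1$ | Ternary, $\alpha=1$ | Bernoulli, $\alpha=s$ | Gaussian, $\alpha=s$ |
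|---|---|---|---|---|---|
| 2 | 6.35 | 8.62 | 8.77 | 8.46 | 10.87 |
| 3 | 9.60 | 11.53 | 11.55 | 14.32 | 16.31 |
| 5 | 15.41 | 16.96 | 16.95 | 25.38 | 27.18 |

**Example 1.** The four problems displayed in [11] have $m=n$, at most five nonzero entries per column, and $s=3,2,2,5$, respectively. Consider a point where a fixed proportion of the rows have exactly $s$ nonzero entries. Those rows satisfy Assumption 4.1 with $\alpha=1$. In each case there is therefore a range of $c$ in which Bernoulli directions recover the Jacobian with high probability and both other choices fail.

An argument based on the RIP recovers all $s$-sparse vectors, so it cannot go below the larger constants in the last two columns. All these comparisons are asymptotic, and lower-order terms may matter at the dimensions tested in [11].

**Example 2.** For $m=n^{1+o(1)}$, Bernoulli directions have a smaller threshold than Gaussian ones for every $s\ge2$. To prove this, we first show that
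$$\mathbb Ee^{-a(X_1+\dots+X_s)^2/2}\le(1+sa)^{-1/2}\qquad(0\le a\le1/s)$$
for Bernoulli variables. Average over $X_s$ and use $\cosh t\le e^{t^2/2}$. By induction on $s$, the left side is at most $[e^a(1+(s-1)a(1-a))]^{-1/2}$. Since $(s-1)a\le1-a$,
$$e^a\big(1+(s-1)a(1-a)\big)\ge1+sa+\tfrac{a^2}2\big(1-(s-1)a(1+a)\big)\ge1+sa.$$

Now take $a=\lambda/s^2$. As $I(x)>x^2/2$ for $x\ne0$, the Bernoulli function $h$ exceeds the Gaussian one on $(0,s]$. For $\alpha=1$ and $s\ge3$, the Gaussian minimizer lies in this interval by (2.5), because $1/3<2\log2-1$. The table covers $s=2$.

**Example 3.** The first neighborliness exponents in Corollary 4.5 are
$$\rho_2\approx0.1705,\qquad\rho_3\approx0.1008,\qquad\rho_4\approx0.0725.$$
The value $1-\rho_2\approx0.8295$ agrees with the threshold of Babecki et al. [1].
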